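# Deep Walkers Need Not Mix: Optimal Concentration of Random-Walk Co-Occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk-based vertex embeddings are trained on the co-occurrence matrix of $N$ walks of length $L$ with window size $T$. Kloepfer, Aviles-Rivero and Heydecker showed that one entry of this matrix deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-2N\varepsilon^2)$. Known bounds that improve with $L$ pay for it with a mixing time or a spectral gap. We prove the bound $2\exp(-N(L-T)\varepsilon^2/(C\Lambda))$ for the whole matrix in spectral norm, on every strongly connected weighted graph and from arbitrary starting points. Here $C$ is an absolute constant and $\Lambda$ is defined by expected visit counts. It is at most $L-T$, at most twice the mixing time, and at most $36$ on every simple regular graph. On such graphs the corpus size needed for a given accuracy therefore depends neither on the number of vertices nor on how slowly the walk mixes. We also prove matching lower bounds, and derive a choice of hyperparameters that lowers the error at computational cost $K$ from order $K^{-1/3}$ to order $K^{-1/2}$.

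## 1 Introduction

Many learning methods for networks begin by assigning a vector to each vertex. DeepWalk [2] and its successors, such as node2vec [3], do so in two stages. They first sample random walks and count how often two vertices appear close together, and then fit vectors to these counts. The second stage sees the graph only through the normalised counts $\hat\omega$, so one wants to know how much sampling brings $\hat\omega$ close to its limit $\omega$.

The main concentration theorem of Kloepfer, Aviles-Rivero and Heydecker [1] states that, for each pair of vertices,
$$
\mathbb P\big(|\hat\omega(v,c)-\omega(v,c)|>\varepsilon\big)\le 2\exp\big(-2N(\varepsilon-U)^2\big),\qquad \varepsilon>U, \tag{1}
$$
where $U=O(1/L)$ bounds the bias. This treats a whole walk as one sample, however long it is. The bound of Qiu et al. [5] gains one sample per mixing time, and so is void for shorter walks. We show that mixing is not needed.

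**Contributions.** Let $\Lambda\ge1$ be the smallest number such that, for all $t\le L-T$ and from any start, the expected number of visits to any vertex in $t$ steps is within $\sqrt{\Lambda t}$ of its stationary value.

- We replace $2N$ in (1) by $N(L-T)/(C\Lambda)$. We also replace the single entry by a norm that controls all entries, eigenvalues and row sums at once, keeping the prefactor $2$. (Theorems 7 and 9)
- We derive a rule for choosing $N$ and $L$ that has error $O(K^{-1/2})$ at cost $K$. (Corollary 10)
- We show that $\Lambda\le\min\{L-T,2\tau\}$, where $\tau$ is the mixing time. On simple graphs, $\Lambda\le36(d_{\max}/d_{\min})^2$. (Proposition 11)
- We show that $\Lambda$ cannot be improved by more than an absolute factor on any individual graph when $T\ge2$. We also determine the worst-case fluctuation over simple graphs of given degree ratio, for all $N,L,T$. (Theorems 14 and 15)

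## 2 Related Work

**Convergence of Co-Occurrence Matrices.** Qiu et al. [4] identified the limit $\omega$. Building on the matrix expander Chernoff bound [6], Qiu et al. [5] obtained a rate for one walk on an aperiodic graph. The table compares the tail bounds, omitting absolute constants. The factor $\|\mu\|_\pi\ge1$ measures how far the starting distribution is from stationarity.

| Result | Quantity controlled | Exponent | Prefactor |
|---|---|---|---|
| [1] | one entry | $N(\varepsilon-U)^2$ | $1$ |
| [5], $N=1$ | spectral norm | $(L-T)\varepsilon^2/(\tau+T)$ | $(\tau+T)\lvert V\rvert^2\lVert\mu\rVert_\pi$ |
| Theorem 9, $N=1$ | spectral norm and row sums | $(L-T)\varepsilon^2/\Lambda$ | $1$ |
| Theorem 9, any $N$ | spectral norm and row sums | $N(L-T)(\varepsilon-U)^2/\Lambda$ | $1$ |

On an odd cycle, for example, [5] requires order $|V|^2\log|V|/\varepsilon^2$ steps. Theorem 9 requires $T+O(1/\varepsilon^2)$ steps at any fixed confidence.

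**Concentration for Markov Chains & Comparison to This Work.** Sharper matrix inequalities have since been proved [7, 8]. There are also bounded-difference and dimension-free inequalities [9, 10, 11], and bounds for several sample paths [12]. These results involve a mixing time, a spectral gap or an ergodicity constant, each of which degenerates on long cycles.

Passing through the Frobenius norm removes dimensional factors but cannot give our theorem. On a long cycle with $N=T=1$, the matrix $\hat\omega$ typically has unit mass on $O(\sqrt L)$ entries. Its Frobenius error is then at least of order $L^{-1/4}$, whereas we prove spectral error $O(L^{-1/2})$.

Like [1] and [5], we bound additive errors, and $\Lambda$ refers to the worst starting point. For very long stationary walks, variance-sensitive bounds can be smaller than ours.

**Visit Counts of Random Walks.** The $O(\sqrt t)$ bound on the expected visits to one vertex of a regular graph is classical [13, Proposition 6.16], and [14] treats Eulerian digraphs. Proposition 11(d) adapts that argument. Comparing the visit counts of vertices that are close in effective resistance is an idea from the study of cover times [15, 16, 17]. Our Lemma 3 plays the part of Foster's network theorem (see [18] for non-reversible chains). The new ingredients are a chaining scheme that works for arbitrary chains at times well below the hitting times, and its extension to the spectral norm without a logarithmic loss.

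## 3 Formal Description of the Setting

### 3.1 The Corpus

Let $G=(V,E)$ be a finite weighted graph with $|V|\ge2$ whose transition matrix $P$ is irreducible. It may be directed or periodic. Write $\pi$ for the stationary distribution and $\pi_*=\max_v\pi_v$. For $L>T\ge1$, set
$$
\ell=L-T,\qquad K=N\ell,\qquad A=\frac1T\sum_{r=1}^TP^r .
$$

Let $X^1,\dots,X^N$ be independent walks with arbitrary starting distributions, and let $\mu$ be the average of these distributions. In [1] they all coincide. For each $n$, each $0\le j<\ell$ and each $1\le r\le T$, the pair $(X^n_j,X^n_{j+r})$ and its reverse are added to the corpus $\mathcal D$. Let $m$ be the matrix of multiplicities. With basis vectors $\mathbf e_v$ and $\operatorname{Sym}Q=(Q+Q^\top)/2$,
$$
\hat\omega=\frac{m}{|\mathcal D|}=\frac1{KT}\sum_{n=1}^N\sum_{j<\ell}\sum_{r=1}^T\operatorname{Sym}\big(\mathbf e_{X^n_j}\mathbf e_{X^n_{j+r}}^\top\big),
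\qquad
\omega=\operatorname{Sym}\big(\operatorname{diag}(\pi)A\big).
$$
We measure errors in the norm
$$
\|Q\|=\max\{\|Q\|_{\rm op},\ \|Q\mathbf 1\|_\infty\}.
$$
The first term is the spectral norm, which dominates every entry. The second controls the frequencies of single vertices in the corpus.

### 3.2 The Graph Parameter

For a walk $X$, let $H_t=\sum_{j<t}\mathbf e_{X_j}$ be the vector of visit counts. Define
$$
b_t(x,v)=\mathbb E_xH_t(v)-t\pi_v,
\qquad
\Lambda=\Lambda_\ell=\max\Big\{1,\ \max_{1\le t\le\ell}\ \max_{x,v}\frac{b_t(x,v)^2}{t}\Big\}.
$$
For $1\le t\le\ell$, put
$$
\beta_t=\max_{s\le t}\max_{x,v}|b_s(x,v)|,\qquad \gamma_t=t\pi_*+\sqrt{\Lambda t}.
$$
Thus $\beta_t\le\sqrt{\Lambda t}$ and $\mathbb E_xH_t(v)\le\gamma_t$.

The hitting time of a set or vertex $B$ is $\sigma_B=\min\{j\ge0:X_j\in B\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

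We use the sub-Gaussian norm $\|Z\|_\psi=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}$ of a real random variable [23, Section 2.5]. If $\|Z\|_\psi\le a$, then $\mathbb EZ^2\le a^2$ and $\mathbb P(|Z|>u)\le2e^{-u^2/a^2}$. Conversely, the tail bound $3e^{-u^2/a^2}$ implies $\|Z\|_\psi\le Ca$. By convexity of the exponential, for arbitrarily dependent $Z_i$,
$$
\Big\|\big(\textstyle\sum_iZ_i^2\big)^{1/2}\Big\|_\psi^2\le\sum_i\|Z_i\|_\psi^2. \tag{2}
$$

## 4 Theoretical Analysis

Section 4.1 controls the visit counts of all vertices simultaneously. Section 4.2 passes to co-occurrences and proves the main theorem. Section 4.3 bounds $\Lambda$, and Section 4.4 records the consequence for the embeddings.

### 4.1 Convergence of Vertex Frequencies

**Lemma 1 (Visit Counts).** Let $1\le t\le\ell$.

(a) For any possibly randomised stopping time $\sigma$, we have $\mathbb E_xH_\sigma(v)\le\gamma_t(1+\mathbb E_x\sigma/t)$.

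(b) For any starting distribution, $\operatorname{Var}H_t(v)\le4\beta_t\,\mathbb EH_t(v)$.

(c) We have $\pi_*\beta_t\le C\Lambda$ and $\beta_t\gamma_t\le C\Lambda t$.

*Proof.* (a) Cut time into blocks of length $t$. By the Markov property, block $k\ge0$ contributes at most $\gamma_t\,\mathbb P_x(\sigma>kt)$.

(b) The covariance of $1_{\{X_j=v\}}$ with $\sum_{j\le k<t}1_{\{X_k=v\}}$ is
$$
\mathbb P(X_j=v)\big(b_{t-j}(v,v)-\mathbb E\,b_{t-j}(X_j,v)\big)\le2\beta_t\,\mathbb P(X_j=v).
$$
The variance is at most twice the sum of these covariances.

(c) For any vertex $o$, put $\varphi_o(x)=\mathbb E_x[H_{\sigma_o}-\sigma_o\pi]$. Then $\varphi_o(x)-\mathbb E_x\varphi_o(X_1)=\mathbf e_x-\pi$. For $x\ne o$ this follows by conditioning on the first step. For $x=o$ it holds because the expected count vector of an excursion from $o$ is $\pi$ times its expected length. Summing along the walk gives
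$$
b_s(x,\cdot)=\varphi_o(x)-\mathbb E_x\varphi_o(X_s)\qquad\text{for all }s\ge1. \tag{3}
$$

Now choose $o$ with $\pi_o=\pi_*$, and let $t_0=\lceil4\Lambda/\pi_*^2\rceil\le5\Lambda/\pi_*^2$. If $t_0>\ell$, then $\beta_t\le\sqrt{\Lambda t_0}\le3\Lambda/\pi_*$.

If $t_0\le\ell$, the inequality $\sqrt{\Lambda t_0}\le t_0\pi_*/2$ gives
$$
\tfrac12t_0\pi_*\le\mathbb E_xH_{t_0}(o)\le\mathbb P_x(\sigma_o<t_0)\cdot\tfrac32t_0\pi_*
$$
for every $x$. Hence
$$
\mathbb P_x(\sigma_o\ge kt_0)\le(2/3)^k,\qquad \mathbb E_x\sigma_o\le3t_0. \tag{4}
$$
By (a), $\|\varphi_o(x)\|_\infty\le4\gamma_{t_0}\le30\Lambda/\pi_*$. Then (3) gives $\beta_t\le60\Lambda/\pi_*$.

In both cases, $\beta_t\gamma_t\le t\pi_*\beta_t+\Lambda t\le C\Lambda t$. ∎

A union bound over vertices would cost a factor $\log|V|$. Instead, we predict the count of each vertex from the counts of more frequently visited vertices.

Fix $1\le t\le\ell$ and put $\theta=t/(t+1)$, so that $\theta^{-t}\le e$. Let $\zeta$ be an independent lifetime with $\mathbb P(\zeta>j)=\theta^j$. We call the walk *alive* at times $j<\zeta$. Define
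$$
\nu(v)=\mathbb E_\mu H_\zeta(v)=\sum_{j\ge0}\theta^j(\mu P^j)(v)>0 .
$$
The definition and Lemma 1(a) give
$$
\nu=\mu+\theta\nu P,\qquad \nu(V)\le2t,\qquad \mathbb E_\mu H_t(v)\le e\,\nu(v),\qquad \nu(v)\le\max_x\mathbb E_xH_\zeta(v)\le3\gamma_t. \tag{5}
$$
For $v\notin B\subset V$, let $R(v,B)=\mathbb E_vH_{\sigma_B\wedge\zeta}(v)$. This count is geometric. So $1/R(v,B)$ is the probability that a walk from $v$ dies or hits $B$ before it returns to $v$.

**Lemma 2 (Predicting a Count).** Let $v\notin B$ and $R=R(v,B)$. There are numbers $q_u\ge0$, $u\in B$, with $\sum_uq_u\nu(u)\le\nu(v)$, such that $D=H_t(v)-\sum_{u\in B}q_uH_t(u)$ satisfies
$$
\mathbb E_\mu D^2\le C\nu(v)R,\qquad \mathbb E_\mu D^4\le C\nu(v)R^2\gamma_t .
$$

*Proof.* Let $h(x)=\mathbb E_xH_{\sigma_B\wedge\zeta}(v)$, so that $0\le h\le h(v)=R\le3\gamma_t$. We have $h=0$ on $B$ and $h=1_v+\theta Ph$ off $B$. With $q_u=\theta Ph(u)$, this reads
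$$
h-\theta Ph=1_v-\sum_{u\in B}q_u1_u .
$$
Integrating against $\nu$ and using (5) gives $\nu(v)-\sum_uq_u\nu(u)=\mu(h)\ge0$.

Define a martingale $M_k=\sum_{j\le k}\eta_j$ by
$$
\eta_0=h(X_0),\qquad \eta_{j+1}=h(X_{j+1})1_{\{\zeta>j+1\}}-\theta Ph(X_j)1_{\{\zeta>j\}} .
$$
Then $|\eta_j|\le R$, and $D=M_t-h(X_t)$ on $\{\zeta>t\}$. Let $[M]=\sum_{j\ge0}\eta_j^2$. By (5),
$$
\mathbb E_\mu[M]=\mu(h^2)+\nu\big(\theta P(h^2)-(\theta Ph)^2\big)=\nu\big(h^2-(\theta Ph)^2\big)\le2R\,\nu(v).
$$
Indeed, the last integrand equals $R^2-(R-1)^2$ at $v$, is non-positive on $B$, and vanishes elsewhere.

The same calculation from a fixed starting vertex shows that $\sum_{i>j}\eta_i^2$ has conditional mean at most $6R\gamma_t$ given the history up to time $j$. Therefore
$$
\mathbb E_\mu[M]^2\le2(R^2+6R\gamma_t)\,\mathbb E_\mu[M]\le C\nu(v)R^2\gamma_t .
$$
Orthogonality gives $\mathbb EM_t^2\le\mathbb E[M]$. Burkholder's inequality [22] gives $\mathbb EM_t^4\le C\,\mathbb E[M]^2$. Moreover,
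$$
\mathbb E_\mu h(X_t)\le\sum_j\theta^j(\mu P^{t+j})(v)\le e\,\nu(v).
$$
The event $\{\zeta>t\}$ is independent of $D$ and has probability at least $1/e$. Hence, for $p=2,4$,
$$
\mathbb E_\mu D^p\le C\big(\mathbb E_\mu M_t^p+R^{p-1}\nu(v)\big),
$$
which proves both bounds. ∎

List the vertices in order of non-increasing $\nu$, and write $u\prec v$ if $u$ comes first. Put
$$
R_*=\Lambda t/\gamma_t\le\min\{\sqrt{\Lambda t},\ \Lambda/\pi_*\}.
$$
The next lemma says that a set is rarely visited if none of its members is well predicted by the earlier ones.

**Lemma 3 (Packing).** Let $S\subset V$ and $1\le R_0\le R_*$. Suppose that $R(v,\{u\in S:u\prec v\})>R_0$ for all $v\in S$. Then $\nu(S)\le128\Lambda t/R_0$.

*Proof.* Start the walk from $\mu$ and list its visits to $S$ while alive. Divide this list into *runs*, which are maximal strings of visits to the same vertex. Let $J$ be the number of runs.

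Call a visit to $v$ *terminal* if the walk then dies or hits $\{u\in S:u\prec v\}$ before returning to $v$. By hypothesis, the expected number of terminal visits is at most $\nu(S)/R_0$.

Consider a run at $v$ whose last visit is not terminal. The walk returns to $v$ after visiting some other vertices of $S$, all of which come after $v$ in the order. The last of these intermediate visits is terminal, since the next visit to $S$ is at $v$. That terminal visit determines $v$, and hence determines the run. So $J$ is at most twice the number of terminal visits, and
$$
\mathbb EJ\le2\nu(S)/R_0 .
$$

Each run begins at a stopping time and lasts until the next run begins or the walk dies. These durations sum to at most $\zeta$. Applying Lemma 1(a) to each run gives, for $1\le s\le t$,
$$
\nu(S)\le\gamma_s\Big(\mathbb EJ+\frac{\mathbb E\zeta}s\Big)\le\gamma_s\Big(\frac{2\nu(S)}{R_0}+\frac{2t}s\Big). \tag{6}
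$$

Take $s=\lfloor R_0^2/(64\Lambda)\rfloor\le t$. If $s=0$, then $R_0<8\Lambda$, and $\nu(S)\le2t$ suffices. Otherwise $s\ge R_0^2/(128\Lambda)$ and $\gamma_s\le R_0/64+R_0/8\le R_0/4$. Then (6) gives $\nu(S)\le tR_0/s\le128\Lambda t/R_0$. ∎

We work with the following norm on $\mathbb R^V$:
$$
|y|_\star=\|y\|_\infty+\sqrt{\pi_*}\,\|y\|_2+\|\operatorname{diag}(y)A\|_{\rm op}.
$$
Write $H^n_t$ for the counts of the $n$th walk, and let $\xi_t=\sum_{n=1}^N(H^n_t-\mathbb EH^n_t)$.

**Proposition 4 (Expected Deviation).** For $1\le t\le\ell$, we have $\mathbb E|\xi_t|_\star\le C\sqrt{N\Lambda t}$.

*Proof.* Write $\xi=\xi_t$. Lemma 1(b) gives
$$
\mathbb E\xi(v)^2\le4eN\beta_t\nu(v),\qquad \mathbb E\|\xi\|_2^2\le4N\beta_tt. \tag{7}
$$
Together with Lemma 1(c), this bounds the second term of $|\xi|_\star$.

For the other two terms, apply Lemma 2 to each walk, with the same coefficients, and centre. This gives
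$$
\xi(v)=\sum_{u\in B}q_u\xi(u)+\Delta,\qquad \mathbb E\Delta^2\le CN\nu(v)R,\qquad \mathbb E\Delta^4\le CN^2\nu(v)R^2\gamma_t. \tag{8}
$$
For the last bound, independence gives $\mathbb E\Delta^4\le16N\,\mathbb E_\mu D^4+3(N\,\mathbb E_\mu D^2)^2$, and we use $\nu(v)\le3\gamma_t$.

*The maximum norm.* Let $k_*=\max\{0,\lfloor\log_2R_*\rfloor\}$ and $S_0=V$. For $1\le k\le k_*$, build $S_k\subset S_{k-1}$ by scanning $S_{k-1}$ in order. Keep $v$ exactly when $R(v,B)>2^k$, where $B$ is the set kept so far. By Lemma 3, and by (5) when $k=0$,
$$
\nu(S_k)\le128\Lambda t\,2^{-k},\qquad 0\le k\le k_* .
$$

Suppose that $v$ is discarded at stage $k$. Use (8) with the set $B$ kept before it, and call the error $\Delta_v$. Every $u\in B$ has $\nu(u)\ge\nu(v)$, so $\sum_uq_u\le1$. Thus $|\xi(v)|\le\max_{S_k}|\xi|+|\Delta_v|$, with empty maxima read as zero. Iterating,
$$
\|\xi\|_\infty\le\max_{S_{k_*}}|\xi|+\sum_{k=1}^{k_*}\ \max_{v\in S_{k-1}\setminus S_k}|\Delta_v| .
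$$
At stage $k$, (8) gives
$$
\mathbb E\max_v\Delta_v^4\le CN^2\,\nu(S_{k-1})\,4^k\gamma_t\le C(N\Lambda t)^2\,\frac{2^k}{R_*}.
$$
The fourth roots form a geometric series with sum at most $C\sqrt{N\Lambda t}$.

At the last stage, $2^{k_*}>R_*/2$, so $\nu(S_{k_*})\le256\gamma_t$. By (7) and Lemma 1(c),
$$
\mathbb E\max_{S_{k_*}}\xi^2\le CN\beta_t\gamma_t\le CN\Lambda t .
$$
Hence $\mathbb E\|\xi\|_\infty\le C\sqrt{N\Lambda t}$.

*The spectral norm, long windows.* Suppose that $T\ge t$ or $T\pi_*^2\ge\Lambda$. Then every entry of $A$ is at most $2\gamma_t/t$. If $T\ge t$, this follows by cutting the window into $\lceil T/t\rceil$ blocks. Otherwise the entries are at most $\gamma_T/T\le2\pi_*$. Since the rows of $A$ sum to one, (7) gives
$$
\mathbb E\|\operatorname{diag}(\xi)A\|_F^2\le\frac{2\gamma_t}t\,\mathbb E\|\xi\|_2^2\le CN\Lambda t .
$$

*The spectral norm, short windows.* Now let $T<t$ and $T\pi_*^2<\Lambda$, so that $\gamma_T\le2\sqrt{\Lambda T}$. We claim that
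$$
A(x,c)\,R(x,\{c\})\le4\Lambda\qquad(x\ne c). \tag{9}
$$
Let $p=\mathbb P_x(\sigma_c\le T)$. The strong Markov property gives $A(x,c)\le p\gamma_T/T$. The number $\bar R=\mathbb E_xH_{\sigma_c}(x)$ is finite, is at least $R(x,\{c\})$, and equals $\max_y\mathbb E_yH_{\sigma_c}(x)$. Splitting at time $T$ gives $\bar R\le\gamma_T+(1-p)\bar R$, that is, $p\bar R\le\gamma_T$. So the left side of (9) is at most $\gamma_T^2/T\le4\Lambda$.

For $c\prec x$, use (8) with $v=x$ and $B=\{c\}$. It gives $\xi(x)=q_{xc}\xi(c)+\Delta_{xc}$, with $q_{xc}\le\nu(x)/\nu(c)\le1$. Therefore
$$
\operatorname{diag}(\xi)A=\operatorname{diag}(\xi)A'+A''\operatorname{diag}(\xi)+\mathcal E,
$$
where
$$
A'(x,c)=A(x,c)1_{\{x\preceq c\}},\qquad A''(x,c)=q_{xc}A(x,c)1_{\{c\prec x\}},\qquad \mathcal E(x,c)=\Delta_{xc}A(x,c)1_{\{c\prec x\}} .
$$

The matrices $A'$ and $A''$ are non-negative, with row sums at most $1$. Their entries are at most $\nu(x)A(x,c)/\nu(c)$. By (5), $\nu A\le\theta^{-T}\nu\le e\nu$, so their column sums are at most $e$. Schur's test bounds both spectral norms by $\sqrt e$. Finally, (8) and (9) give
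$$
\mathbb E\|\mathcal E\|_F^2\le CN\sum_{c\prec x}\nu(x)A(x,c)^2R(x,\{c\})\le CN\Lambda\,\nu(V)\le CN\Lambda t .
$$
The bound on $\mathbb E\|\xi\|_\infty$ completes the proof. ∎

**Theorem 5 (Uniform Convergence of Vertex Frequencies).** For $1\le t\le\ell$ and arbitrary starting distributions,
$$
\Big\|\max_{s\le t}|H_s-s\pi|_\star\Big\|_\psi\le C\sqrt{\Lambda t},
\qquad
\big\|\,|\xi_t|_\star\big\|_\psi\le C\sqrt{N\Lambda t}.
$$

*Proof.* Apply Proposition 4 to one walk that starts at $x$ or from $\pi$ according to a fair coin. Given the coin, $\xi_t$ has mean $\pm\frac12b_t(x,\cdot)$. By Jensen's inequality,
$$
|b_t(x,\cdot)|_\star\le C\sqrt{\Lambda t}. \tag{10}
$$
Combining this with Proposition 4 for one walk from $x$ gives $\mathbb E_x|H_t-t\pi|_\star\le C\sqrt{\Lambda t}$ for all $x$ and all $t\le\ell$. Lemma A in the Appendix turns this into the first assertion.

The first assertion bounds the sub-Gaussian norm of $|H_t^n-\mathbb EH_t^n|_\star$ by $C\sqrt{\Lambda t}$. The second now follows from Lemma B(b) and Proposition 4. ∎

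### 4.2 Convergence Rates for Co-Occurrences

For one walk, define
$$
Y_j=\frac1T\sum_{r=1}^T\mathbf e_{X_{j+r}}-A(X_j,\cdot),\qquad W=\sum_{j<\ell}\mathbf e_{X_j}Y_j^\top .
$$
Each $Y_j$ has mean zero given $X_0,\dots,X_j$. Writing $W^n$ for this matrix in the $n$th walk, we have
$$
K(\hat\omega-\mathbb E\hat\omega)=\operatorname{Sym}\Big(\operatorname{diag}(\xi_\ell)A+\sum_nW^n\Big). \tag{11}
$$
The windows overlap, but the averaging inside each window compensates for this.

**Lemma 6 (Effect of the Window).** For every $T$, we have $\big\|\,\|\sum_nW^n\|_F\big\|_\psi\le C\sqrt{N\Lambda\ell}$.

*Proof.* Let $s=\min\{T,\ell\}$. Cut a window into at most $2T/s$ pieces of length at most $s$. Applying Theorem 5 to each piece and then centring gives, from any start,
$$
\big\|\,|Y_j|_\star\big\|_\psi\le C\sqrt{\Lambda/s}.
$$

Let $\mathcal I$ be an interval of at most $s$ time indices. Let $W_{\mathcal I}$ and $H_{\mathcal I}$ be the corresponding parts of $W$ and $H_\ell$, and put $Z=\|H_{\mathcal I}-|\mathcal I|\pi\|_\infty$. Cauchy–Schwarz in each row gives
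$$
\|W_{\mathcal I}\|_F^2\le\|H_{\mathcal I}\|_\infty\sum_{j\in\mathcal I}\|Y_j\|_2^2\le(s\pi_*+Z)\sum_{j\in\mathcal I}\|Y_j\|_2^2 .
$$
We have $\pi_*\|Y_j\|_2^2\le|Y_j|_\star^2$. Since $\|Y_j\|_1\le2$, we also have $\|Y_j\|_2^2\le2|Y_j|_\star$. Hence
$$
\|W_{\mathcal I}\|_F^2\le\sum_{j\in\mathcal I}\big(s|Y_j|_\star^2+2Z|Y_j|_\star\big)\le Z^2+2s\sum_{j\in\mathcal I}|Y_j|_\star^2 .
$$
Condition on the walk up to time $\min\mathcal I$. Then $W_{\mathcal I}$ has mean zero. By (2) and Theorem 5, $\|W_{\mathcal I}\|_F$ has sub-Gaussian norm at most $C\sqrt{\Lambda s}$.

Take the intervals $\mathcal I_i=[iT,(i+1)T)\cap[0,\ell)$. At most $2\ell/s$ of them are non-empty. The matrix $W_{\mathcal I_i}$ is determined before time $(i+2)T$. So the even-numbered blocks, listed walk after walk, are martingale differences, and so are the odd-numbered blocks. Lemma B(a) bounds each of the two sums by $C\sqrt{\Lambda s}\sqrt{N\ell/s}$. ∎

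**Theorem 7 (Concentration About the Mean).** For all $N,L,T$ and all starting distributions, $\big\|\,\|\hat\omega-\mathbb E\hat\omega\|\,\big\|_\psi\le C\sqrt{\Lambda/K}$. In particular, for $\varepsilon>0$,
$$
\mathbb P\big(\|\hat\omega-\mathbb E\hat\omega\|>\varepsilon\big)\le2\exp\Big(-\frac{N(L-T)\,\varepsilon^2}{C\Lambda}\Big).
$$

*Proof.* For the spectral norm, combine (11), Theorem 5 and Lemma 6. The row sums are
$$
K\hat\omega\mathbf 1=\frac12\sum_nH^n_\ell+\frac1{2T}\sum_{r=1}^T\sum_n\big(H^n_{\ell+r}-H^n_r\big). \tag{12}
$$
For fixed $r$, the inner sum counts the visits of $N$ independent walks over $\ell$ steps. Theorem 5 applies to it because the starting distributions are arbitrary. The triangle inequality for $\|\cdot\|_\psi$ finishes the proof. ∎

**Lemma 8 (Bias).** The bias $U=\|\mathbb E\hat\omega-\omega\|$ vanishes if $\mu=\pi$. In general,
$$
U\le C\min\Big\{\sqrt{\frac\Lambda\ell},\ \frac{\Lambda}{\pi_*\ell}\Big\}.
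$$

*Proof.* View $b_\ell$ as a matrix. It commutes with $A$, and $\pi b_\ell=0$. We have
$$
\ell(\mathbb E\hat\omega-\omega)=\operatorname{Sym}\big(\operatorname{diag}(\mu b_\ell)A\big),\quad\text{with row sums}\quad\tfrac12\mu(I+A)b_\ell. \tag{13}
$$
This proves the first claim. With (10), it also gives
$$
\ell U\le\max_x|b_\ell(x,\cdot)|_\star\le C\sqrt{\Lambda\ell}.
$$

Take $o$ and $t_0$ as in the proof of Lemma 1(c). If $t_0>\ell$, the last bound is at most $C\Lambda/\pi_*$. Otherwise, cut $[0,\sigma_o)$ into blocks of length $t_0$. By (4) and the maximal inequality in Theorem 5,
$$
|\varphi_o(x)|_\star\le\sum_{k\ge0}(2/3)^k\,C\sqrt{\Lambda t_0}\le C\Lambda/\pi_* .
$$
Now (3) gives $|b_\ell(x,\cdot)|_\star\le C\Lambda/\pi_*$. ∎

We can now state the main result.

**Theorem 9 (Joint Convergence Rate).** There is an absolute constant $C$ such that, for every irreducible $P$, all $N\ge1$ and $L>T\ge1$, and all starting distributions,
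$$
\boxed{\ \mathbb P\big(\|\hat\omega-\omega\|>\varepsilon\big)\le2\exp\Big(-\frac{N(L-T)\,(\varepsilon-U)^2}{C\Lambda}\Big)\quad\text{for }\varepsilon>U,\ }
$$
where $U$ is as in Lemma 8. Moreover, for every $\varepsilon>0$,
$$
\mathbb P\big(\|\hat\omega-\omega\|>\varepsilon\big)\le2\exp\Big(-\frac{(L-T)\,\varepsilon^2}{C\Lambda}\Big).
$$

*Proof.* We have $\|\hat\omega-\omega\|\le U+\|\hat\omega-\mathbb E\hat\omega\|$, so the first bound follows from Theorem 7. By Lemma 8, the right side has sub-Gaussian norm at most $C\sqrt{\Lambda/\ell}$, which gives the second. ∎

For a single entry, the same proof allows any bound on the bias of that entry in place of $U$, including the one in [1]. Since $\Lambda\le L-T$, our exponent is never smaller than that of (1) by more than an absolute factor.

We next choose the hyperparameters for a fixed cost $K=N(L-T)$. Let $\Lambda_\infty=\sup_\ell\Lambda_\ell$, which is finite by (3).

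**Corollary 10 (Choice of Hyperparameters).** Suppose that $\mu=\pi$ or that $N\le\max\{1,\pi_*\sqrt{K/\Lambda_\infty}\}$. Then, for $0<\delta<1$, with probability at least $1-\delta$,
$$
\|\hat\omega-\omega\|\le C\sqrt{\frac{\Lambda_\infty\log(2/\delta)}K}.
$$

*Proof.* In each case, Lemma 8 gives $U\le C\sqrt{\Lambda_\infty/K}$. Apply Theorem 9. ∎

Optimising (1) leads instead to $N\asymp K^{2/3}$ and an error bound of order $K^{-1/3}$ [1]. For that choice the slower rate is real. Let $P$ be aperiodic and $\mu\ne\pi$. Then $\mu b_\ell$ converges to a vector $b$ with $b(I-P)=\mu-\pi\ne0$. The matrix $I+A$ is invertible because $-1$ is not an eigenvalue of $P$. So (13) gives $\liminf_{\ell\to\infty}\ell U>0$, and the bias alone has order $1/\ell\asymp K^{-1/3}$.

### 4.3 Dependence on the Graph

Let $\rho=\pi_*/\min_v\pi_v$. We call $G$ *simple* if it has unit weights and no loops or multiple edges, and each vertex has in-degree equal to its out-degree $d_v$. This includes all connected simple undirected graphs. In this case $\pi_v\propto d_v$, so $\rho=d_{\max}/d_{\min}$.

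**Proposition 11 (Bounds on $\Lambda$).**

(a) Always $\Lambda\le\ell$.

(b) If $P$ is aperiodic with total variation $\frac14$-mixing time $\tau$, then $\Lambda\le2\tau$.

(c) If $P$ has norm $\lambda<1$ on the mean-zero functions in $L^2(\pi)$, then $\Lambda\le(2+\frac12\log\rho)/(1-\lambda)$.

(d) If $G$ is simple, then $|b_t(x,v)|\le6(d_v/d_{\min})\sqrt t$ for all $t,x,v$. Hence $\Lambda\le36\rho^2$.

*Proof.* Since $|b_t|\le t$, we have $b_t^2/t\le|b_t|\le t$ entrywise. This gives (a).

For (b), sum the bound $|P^j(x,v)-\pi_v|\le2^{-\lfloor j/\tau\rfloor}$ [21, Section 4.5]. For (c), sum the bound $|P^j(x,v)-\pi_v|\le\min\{1,\sqrt\rho\,\lambda^j\}$, splitting at $j=\lceil\log\rho/(2-2\lambda)\rceil$.

For (d), write $d=d_{\min}$, $\rho_v=d_v/d$ and $\mathrm{vol}=\sum_vd_v$. The commute time $\kappa(x,y)=\mathbb E_x\sigma_y+\mathbb E_y\sigma_x$ is a metric. For $x\ne y$ it satisfies [13, Section 2.2]
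$$
\mathbb E_xH_{\sigma_y}(x)=\pi_x\kappa(x,y)=\frac1{\mathbb P_x(\text{hit $y$ before returning to $x$})}.
$$
For an edge $x\to y$ this gives $\kappa(x,y)\le d_x/\pi_x=\mathrm{vol}$. Hence $\kappa(x,y)\le\mathrm{vol}\cdot\operatorname{dist}(x,y)$, where distances ignore directions. Every third vertex of a shortest path has its own disjoint neighbourhood of size at least $d$, so the diameter is at most $3|V|/d$.

Suppose first that $t\ge|V|^2$. By (3) with $o=v$,
$$
|b_t(x,v)|\le\pi_v\max_y\mathbb E_y\sigma_v\le3\rho_v|V|\le3\rho_v\sqrt t .
$$

Now let $t<|V|^2$. Then $t\pi_v\le\rho_v\sqrt t$, so it suffices to show $\mathbb E_vH_t(v)\le6\rho_v\sqrt t$. Put
$$
B=\{y:\mathbb E_yH_t(v)>\rho_v\sqrt t\}.
$$
Stationarity gives $\sum_yd_y\mathbb E_yH_t(v)=td_v$, so $|B|\le\sqrt t<|V|$. We may assume $v\in B$, and then
$$
\mathbb E_vH_t(v)\le\mathbb E_vH_{\sigma_{V\setminus B}}(v)+\rho_v\sqrt t .
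$$
If $|B|\le d/2$, each step from $v$ leaves $B$ with probability at least $\frac12$, so the first term is at most $2$.

Otherwise, let $k=\operatorname{dist}(v,V\setminus B)$. Along a shortest path, the vertices in positions $0,3,6,\ldots\le k-2$ have disjoint neighbourhoods inside $B$. Thus $k\le1+3|B|/d\le5|B|/d$. The first term is at most $\pi_v\cdot\mathrm{vol}\cdot k=d_vk\le5\rho_v\sqrt t$. ∎

**Corollary 12 (Graph-Independent Rates).** Let $G$ be simple and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.

(a) For every $T$,
$$
\|\hat\omega-\omega\|\le C\rho\Big(\frac1{\sqrt\ell}+\sqrt{\frac{\log(2/\delta)}{N\ell}}\Big).
$$

(b) For $T=1$, whatever the degrees,
$$
\max_{v,c}|\hat\omega(v,c)-\omega(v,c)|\le\frac7{\sqrt\ell}+C\sqrt{\frac{\log(2/\delta)}{N\ell}}.
$$

The terms in $1/\sqrt\ell$ can be omitted if $\mu=\pi$, as for uniform starts on a regular graph.

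*Proof.* Part (a) follows from Theorem 9 and Proposition 11(d).

For (b), the pairs $(X_j,X_{j+1})$ form an irreducible chain on the directed edges, with uniform stationary distribution. Its visit bias satisfies
$$
|\tilde b_t((x,y),(v,c))|\le1+|b_{t-1}(y,v)|/d_v\le7\sqrt t .
$$
So its parameter is at most $49$. The matrix $K\hat\omega$ is the symmetrisation of its visit counts, and Theorem 5 applies. ∎

### 4.4 Convergence of Vertex Representations

As in [1], suppose the embeddings $Z$ are fitted by maximising $\hat f(Z)=\sum_{v,c}\hat\omega(v,c)g_{vc}(Z)$ for bounded functions $g_{vc}$. Let $f$ be the same objective with $\omega$ in place of $\hat\omega$. Let $\Gamma$ be the supremum over $Z$ of the nuclear norm of the matrix $(g_{vc}(Z))$. It is finite, though it may grow with $|V|$.

**Corollary 13 (Rate for the Objective).** Suppose $\hat Z$ maximises $\hat f$ to within $\eta$. With probability at least $1-\delta$,
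$$
\sup_Zf(Z)-f(\hat Z)\le\eta+2\Gamma\Big(U+C\sqrt{\Lambda\log(2/\delta)/K}\Big).
$$

*Proof.* By duality of the nuclear and spectral norms, $\sup_Z|\hat f-f|\le\Gamma\|\hat\omega-\omega\|$. The left side is at most $\eta+2\sup_Z|\hat f-f|$. Apply Theorem 9. ∎

## 5 Optimality Results

Both lower bounds use one observation. Suppose an entry or a row sum of the single-walk matrix $\hat\omega$ has means that differ by $a$ under $\mathbb P_x$ and $\mathbb P_\pi$. Under the starting distribution $\frac12(\delta_x+\pi)$ its variance is at least $a^2/4$. For $N$ independent walks with this starting distribution,
$$
\mathbb E\|\hat\omega-\mathbb E\hat\omega\|^2\ge\frac{a^2}{4N}. \tag{14}
$$

**Theorem 14 (Optimality on Every Graph).** Fix any irreducible $P$ and any $\ell$. Let $T\ge2$, or let $T=1$ and $\Lambda_\ell>1$. There are $t\le\ell$ and a starting distribution such that, for every $N$, walks of length $T+t$ satisfy
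$$
\mathbb E\|\hat\omega-\mathbb E\hat\omega\|^2\ge\frac{\Lambda_\ell}{2304\,Nt}.
$$
So, up to an absolute factor, $\Lambda_\ell$ is the smallest number for which Theorem 7 holds on this graph for all starting distributions and all lengths up to $T+\ell$.

*Proof.* Choose $t\le\ell$ and $v$ to maximise $\|y\|_\infty^2/t$, where $y=b_t(\cdot,v)$. Since $\max|b_1|\ge\frac12$, the maximum is at least $\Lambda_\ell/4$. We claim that $\|(I+A)y\|_\infty\ge\|y\|_\infty/6$.

Let $T\ge2$. Both $A$ and $A^2$ are convex combinations of powers of $P$. Their weights have common mass $\sum_{k=1}^T(k-1)/T^2\ge\frac14$. Hence $\|(A^2-A)y\|_\infty\le\frac32\|y\|_\infty$. The claim follows from the identity
$$
2y=(2I-A)(I+A)y+(A^2-A)y .
$$
If $T=1$ and $\Lambda_\ell>1$, then $\|y\|_\infty>1$. The claim then follows from $(I+P)b_t=2b_t+P^t-I$.

By (13), there is a vertex $x$ for which the $v$th row sum satisfies the hypothesis of (14) with $a\ge\|y\|_\infty/(12t)$. This gives the bound. The last assertion follows by integrating the tail in Theorem 7. ∎

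**Theorem 15 (Worst-Case Rate on Simple Graphs).** For all $N\ge1$, $L>T\ge1$ and $\rho_0\ge1$,
$$
\sup\ \mathbb E\|\hat\omega-\mathbb E\hat\omega\|^2\ \asymp\ \frac1N\min\Big\{1,\frac{\rho_0^2}{L-T}\Big\},
$$
with absolute implied constants. The supremum is over all starting distributions and all connected simple undirected graphs with $d_{\max}/d_{\min}\le\rho_0$.

*Proof.* The upper bound follows from Theorem 7 and Proposition 11(a,d).

For the lower bound, take a cycle of length greater than $2\ell$ with a marked vertex $v$. If $\rho_0\ge3$, attach $\lfloor\rho_0\rfloor-2$ leaves to $v$. The degree ratio is at most $\rho_0$, and $d_v\ge\rho_0/2$.

An excursion from $v$ to a leaf has length $2$. With probability $2/d_v$ the excursion enters the cycle instead. Up to time $\ell$ it is then an excursion of simple random walk on $\mathbb Z$, whose length exceeds $j$ with probability at most $C/\sqrt{j+1}$. So the excursion length, truncated at $\ell$, has mean at most $2+C\sqrt\ell/\rho_0$.

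The truncated lengths of the first $H_\ell(v)$ excursions sum to at least $\ell$. Wald's identity gives
$$
\mathbb E_vH_\ell(v)\ge\frac{\ell}{2+C\sqrt\ell/\rho_0}\ge\frac1C\min\{\ell,\rho_0\sqrt\ell\}.
$$
By (12), the $v$th row sum has mean at least $\mathbb E_vH_\ell(v)/(2\ell)$ under $\mathbb P_v$. Under $\mathbb P_\pi$ its mean is $\pi_v$, which tends to zero as the cycle grows. Now apply (14). ∎

These two proofs use the row sums. For $T=2$, however, the graph in the last proof has $A(v,v)\ge\frac14$, so the single entry $\hat\omega(v,v)$ already attains the lower bound of Theorem 15. The degree ratio is therefore needed even in the entrywise setting of (1), and Corollary 12(b) does not extend to $T=2$.

## 6 Conclusion

The additive convergence of DeepWalk co-occurrences is governed by expected visits to single vertices. If these counts are accurate to $\sqrt{\Lambda t}$, then the whole co-occurrence matrix has sub-Gaussian fluctuations of size $\sqrt{\Lambda/(N(L-T))}$, with no further dependence on the graph or the window. This strengthens the theorem of [1] and removes the mixing, dimension and window factors from the bound of [5]. The parameter $\Lambda$ is optimal in the sense of Theorem 14. We have not tried to optimise the absolute constants.

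## Appendix: Auxiliary Concentration Results

These lemmas use standard arguments. Lemma A combines Ottaviani's maximal inequality with the iteration behind the John–Nirenberg inequality. Lemma B uses the methods of Pinelis [19] and Yurinskii [20].

**Lemma A (From Means to Tails).** Let $f$ map $V$ to a normed space, and let $F_t=\sum_{j<t}f(X_j)$. Suppose that $\mathbb E_x|F_t|\le a\sqrt t$ for all $x$ and all $1\le t\le\ell$. Then $F_t^*=\max_{s\le t}|F_s|$ satisfies $\|F_t^*\|_\psi\le Ca\sqrt t$, for all $t\le\ell$ and any starting distribution.

*Proof.* Taking $t=1$ shows that $|f|\le a$. Put $u=a\sqrt t$, and let $\sigma$ be the first time at which $|F_\sigma|>10u$. On $\{\sigma\le t\}$, the strong Markov property and Markov's inequality give $|F_t-F_\sigma|\le2u$ with conditional probability at least $\frac12$. So
$$
\mathbb P_x(\sigma\le t)\le2\,\mathbb P_x(|F_t|>8u)\le\tfrac14 .
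$$
Since $|F_\sigma|\le11u$, restarting at $\sigma$ gives $\mathbb P_x(F_t^*>11ku)\le4^{-k}$. Hence, for all $x$ and $t\le\ell$,
$$
\mathbb E_x\exp\big(F_t^*/(11a\sqrt t)\big)\le\sum_{k\ge0}e^{k+1}4^{-k}\le e^3 .
$$

For an integer $1\le k\le t$, cover $[0,t)$ by $k$ blocks of length $s=\lceil t/k\rceil\le2t/k$. The variable $F_t^*$ is at most the sum of the corresponding maxima within the blocks. Applying the last display block by block gives $\mathbb E\exp(F_t^*/(11a\sqrt s))\le e^{3k}$. Therefore
$$
\mathbb P\big(F_t^*>63a\sqrt{kt}\big)\le\mathbb P\big(F_t^*>44ka\sqrt s\big)\le e^{-k}.
$$
For $k>t$ the left side is zero, since $F_t^*\le at$. Thus $\mathbb P(F_t^*>63a\sqrt t\,z)\le3e^{-z^2}$ for all $z\ge0$. ∎

**Lemma B (Sub-Gaussian Sums).**

(a) Let $\eta_1,\dots,\eta_k$ be martingale differences in a Euclidean space, with $\mathbb E[e^{|\eta_i|^2/a^2}\mid\mathcal F_{i-1}]\le2$. Then $\big\|\,|\sum_i\eta_i|\,\big\|_\psi\le Ca\sqrt k$.

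(b) Let $Z_1,\dots,Z_k$ be independent vectors in a finite-dimensional normed space, with $\|\,|Z_i|\,\|_\psi\le a$. Then their sum $S$ satisfies $\|\,|S|\,\|_\psi\le C(\mathbb E|S|+a\sqrt k)$.

*Proof.* (a) For $\lambda>0$, the Hessian of $x\mapsto\cosh(\lambda|x|)$ has norm at most $\lambda^2\cosh(\lambda|x|)$. For a mean-zero vector $\eta$, Taylor's formula gives
$$
\mathbb E\cosh(\lambda|x+\eta|)\le\cosh(\lambda|x|)\Big(1+\frac{\lambda^2}2\,\mathbb E\,|\eta|^2e^{\lambda|\eta|}\Big).
$$
Put $z=\lambda^2a^2$. We have $\lambda|\eta|\le z/2+|\eta|^2/(2a^2)$ and $|\eta|^2\le a^2e^{|\eta|^2/(2a^2)}$. So the bracket is at most $1+ze^{z/2}\le e^z$. Iterating conditionally gives
$$
\mathbb E\cosh\Big(\lambda\Big|\sum_i\eta_i\Big|\Big)\le e^{k\lambda^2a^2}.
$$
Optimising over $\lambda$ yields the tail bound $2e^{-u^2/(4ka^2)}$.

(b) Reveal the $Z_i$ one at a time. The increments of the Doob martingale of $|S|$ are at most $|Z_i|+\mathbb E|Z_i|$ in absolute value. Their conditional sub-Gaussian norms are therefore at most $2a$, and (a) applies in dimension one. ∎

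## References

[1] D. Kloepfer, A. I. Aviles-Rivero, and D. Heydecker, "Delving into deep walkers: A convergence analysis of random-walk-based vertex embeddings," arXiv:2107.10014, 2021.

[2] B. Perozzi, R. Al-Rfou, and S. Skiena, "DeepWalk: Online learning of social representations," in *KDD*, 2014.

[3] A. Grover and J. Leskovec, "node2vec: Scalable feature learning for networks," in *KDD*, 2016.

[4] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," in *WSDM*, 2018.

[5] J. Qiu, C. Wang, B. Liao, R. Peng, and J. Tang, "A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices," in *NeurIPS*, 2020.

[6] A. Garg, Y. T. Lee, Z. Song, and N. Srivastava, "A matrix expander Chernoff bound," in *STOC*, 2018.

[7] J. Neeman, B. Shi, and R. Ward, "Concentration inequalities for sums of Markov dependent random matrices," *Information and Inference*, 2024.

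[8] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[9] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, vol. 20, no. 79, 2015.

[10] A. Kontorovich and R. Weiss, "Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes," arXiv:1207.4678, 2012.

[11] O. Kachaiev, L. Brogat-Motte, S. Villa, and L. Rosasco, "Markov chain convergence in kernel-induced geometry," arXiv:2610.13916, 2026.

[12] L. Leskelä and M. Dreveton, "Robust estimation of a Markov chain transition matrix from multiple sample paths," *Statistica Neerlandica*, vol. 80, no. 1, 2026.

[13] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002, recompiled 2014.

[14] L. Boczkowski, Y. Peres, and P. Sousi, "Sensitivity of mixing times in Eulerian digraphs," arXiv:1603.05639, 2016.

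[15] J. Kahn, J. H. Kim, L. Lovász, and V. H. Vu, "The cover time, the blanket time, and the Matthews bound," in *FOCS*, 2000.

[16] J. Ding, J. R. Lee, and Y. Peres, "Cover times, blanket times, and majorizing measures," *Ann. of Math.*, vol. 175, 2012.

[17] D. A. Croydon, "Moduli of continuity of local times of random walks on graphs in terms of the resistance metric," arXiv:1405.2765, 2014.

[18] P. Tetali, "An extension of Foster's network theorem," *Combin. Probab. Comput.*, vol. 3, 1994.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[20] V. V. Yurinskii, "Exponential bounds for large deviations," *Theory Probab. Appl.*, vol. 19, 1974.

[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[22] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, 1973.

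[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
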